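# A Short Proof of Uniform Error Bounds for Kernel Regression under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Teutsch, Molodchyk, Leibold, Faulwasser and Lederer (2026) state error bounds for kernel ridge regression that are uniform over inputs and sample sizes, under sub-Gaussian, bounded, sub-exponential and variance-bounded noise. We give one short proof for all four classes. It expands two squares in the reproducing kernel Hilbert space and takes one union bound that does not refer to the noise class. We also show that the original statement is false for small regularization parameters $\varrho$, because one discretization term lacks a factor $\varrho^{-2}$. Our theorem implies the original statement verbatim for $\varrho\ge1$, and the corrected statement for all $\varrho>0$. A correction of order $\varrho^{-2}$ is necessary.

## 1 Introduction

A regression estimate can support a safety guarantee only if its error is controlled at every input that may later be used. For kernel ridge regression (KRR) with bounded or sub-Gaussian noise, such control was obtained by Srinivas et al. (2010), Abbasi-Yadkori (2013), Chowdhury & Gopalan (2017) and Fiedler et al. (2021). If the training inputs are fixed in advance, sharper intervals hold at each single input (Vakili et al., 2021). A grid then extends them to the whole domain (Lederer et al., 2019; Vakili et al., 2022).

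Teutsch et al. (2026, Theorem 3.2) carry out this extension with explicit constants for four classes of noise. They establish Hölder continuity of several norms of the regression weights through the spectra of operators on a feature space. For each class in turn, they then apply concentration inequalities on the grid and along the columns of the inverse regularized Gram matrix. We know of no other proof.

**Contributions.** We replace the operator theory by a one-line identity, which also gives the bound on the noise-free error. We replace the class-by-class arguments by a single event, on which all the bounds follow from the triangle and Cauchy–Schwarz inequalities. Only textbook scalar tail inequalities are cited.

The theorem cannot be proved exactly as printed, since it fails for $\varrho\le0.01$ in each of the four classes. We prove it for every $\varrho>0$ with the constant $a_{2,t}$ replaced by $a_{2,t}/\varrho^2$, with no added hypothesis and no loss in any other constant. For $\varrho\ge1$ this contains the printed statement. For $\varrho<1$ we also recover the printed statement on all sufficiently fine grids.

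**Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 compares the argument with earlier work, Section 5 gives the counterexample, and Section 6 concludes. Appendix A contains the complete proofs.

**Notation.** The unit coordinate vectors are $\mathbf e_i$. The covering number $Z(\zeta,\mathcal X)$ is the least size of a subset of $\mathcal X$ that has a point within distance $\zeta$ of each $x\in\mathcal X$. The reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $\mathcal H_k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_k$.

## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^{n_x}$ be nonempty and compact, and let $k$ be a positive definite kernel on $\mathcal X$ (Gram matrices may be singular). We use the two assumptions of Teutsch et al.

**Assumption 2.1.** The unknown function satisfies $f\in\mathcal H_k$ and $\|f\|_k\le B$.

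**Assumption 2.2.** There are $L\ge0$ and $p\in(0,1]$ such that $|k(x,x')-k(x,x'')|\le L\|x'-x''\|^p$ for all $x,x',x''\in\mathcal X$.

As in their work, the inputs $x_1,x_2,\ldots\in\mathcal X$ are deterministic, and the observations are $y_i=f(x_i)+M_i$ with centered noise $M_i$. Collect the first $t$ observations and noise variables in $\mathbf y_t$ and $\mathbf M_t$. Put $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$. For $\varrho>0$, the weights and the KRR estimate are

$$
\mathbf h_t(x)=(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}\mathbf k_t(x),\qquad \mu_t(x)=\mathbf y_t^\top\mathbf h_t(x).
$$

We also write

$$
\tilde\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top\mathbf h_t(x)-\varrho^2\|\mathbf h_t(x)\|_2^2 .
$$

Given $\delta\in(0,1)$, the goal is a bound of the form

$$
\mathbb P\big[\forall x\in\mathcal X,\ t\in\mathbb N:\ |f(x)-\mu_t(x)|\le\eta_t(x)\big]\ge1-\delta. \tag{1}
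$$

### 2.1 Classes of Random Variables

A centered random variable $M$ belongs to the following classes under the stated conditions.

**(a) Sub-Gaussian**, $\mathcal{SG}(\sigma^2)$: $\mathbb E e^{\lambda M}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**(b) Bounded**, $\mathcal L^\infty(\overline m)$: $|M|\le\overline m$ almost surely.

**(c) Sub-exponential**, $\mathcal{SE}(\nu^2,\alpha)$: $\mathbb E e^{\lambda M}\le e^{\lambda^2\nu^2/2}$ for $|\lambda|<1/\alpha$, where $1/0=\infty$.

**(d) Variance-bounded**, $\mathcal L^2(\sigma^2)$: $\mathbb E M^2\le\sigma^2$.

## 3 Main Results

Choose grid constants $\zeta_t>0$ and weights $\pi_t>0$ with $\sum_t\pi_t^{-1}=1$. Write $Z_t=Z(\zeta_t,\mathcal X)$. The constants of Teutsch et al. are

$$
\beta_{1,t}=2\ln\frac{4\pi_tZ_t}{\delta},\qquad
\beta_{2,t}=2\ln\frac{4\pi_t t}{\delta},\qquad
a_{1,t}=\sqrt{\frac{L\zeta_t^p}{2\varrho^2}},\qquad
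a_{2,t}=tL\zeta_t^p .
$$

Everything we need about the kernel is in one deterministic lemma.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for all $t\in\mathbb N$ and all $x,z\in\mathcal X$ with $\|x-z\|\le\zeta_t$,*

$$
|f(x)-\mu_t(x)|\le B\tilde\sigma_t(x)+|\mathbf M_t^\top\mathbf h_t(x)|, \tag{2}
$$

$$
\|\mathbf h_t(x)-\mathbf h_t(z)\|_2\le r_t:=\min\Big\{a_{1,t},\ \frac{a_{2,t}}{\varrho^2\sqrt t}\Big\}. \tag{3}
$$

*Proof sketch.* Let $u$ be the KRR fit to noise-free values of a function $g$. Expand $\|g-u\|_k^2$ for (2), and $\|g-2u\|_k^2$ for (3). See Appendix A.1. ∎

The noise class enters only through the seminorms $N_\beta$ on $\mathbb R^t$ listed in Table 1.

**Table 1.** Seminorms for the noise classes. Class (b) has two.

| Row | Hypothesis on every $M_i$ | $N_\beta(\mathbf v)$ |
|---|---|---|
| (a) | $\mathcal{SG}(\sigma_M^2)$ | $\sqrt\beta\,\sigma_M\lVert\mathbf v\rVert_2$ |
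| (b1) | $\mathcal L^\infty(\overline m)$ | $\sqrt\beta\,\overline m\,\lVert\mathbf v\rVert_2$ |
| (b2) | $\mathcal L^\infty(\overline m)$, variance at most $\overline\sigma^2$ | $\sqrt\beta\,\overline\sigma\,\lVert\mathbf v\rVert_2+\frac13\beta\,\overline m\,\lVert\mathbf v\rVert_\infty$ |
| (c) | $\mathcal{SE}(\nu_M^2,\alpha_M)$ | $\max\{\sqrt\beta\,\nu_M\lVert\mathbf v\rVert_2,\ \beta\alpha_M\lVert\mathbf v\rVert_\infty\}$ |
| (d) | $\mathcal L^2(\sigma_M^2)$ | $\sqrt{e^{\beta/2}/2}\;\sigma_M\lVert\mathbf v\rVert_2$ |

Put $c(\beta)=N_\beta(\mathbf e_1)$. For independent noise satisfying the hypothesis of a row, every $\beta>0$ and $\mathbf v\in\mathbb R^t$ satisfy

$$
\mathbb P\big[|\mathbf M_t^\top\mathbf v|>N_\beta(\mathbf v)\big]\le2e^{-\beta/2},
\qquad N_\beta(\mathbf v)\le c(\beta)\|\mathbf v\|_2 . \tag{4}
$$

The first inequality restates the Chernoff, Bernstein and Chebyshev bounds (Appendix A.3). The second follows from $\|\mathbf v\|_\infty\le\|\mathbf v\|_2$. We abbreviate $c_{j,t}=c(\beta_{j,t})$.

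**Theorem 3.2 (Uniform error bounds).** *Let Assumptions 2.1 and 2.2 hold. Let the $M_i$ be independent and centered, and let them satisfy the hypothesis of a row of Table 1. Then, for all $\varrho>0$, $\delta\in(0,1)$, and all $\zeta_t,\pi_t$ as above, (1) holds with*

$$
\eta_t(x)=B\tilde\sigma_t(x)+N_{\beta_{1,t}}(\mathbf h_t(x))+\Delta_t, \tag{5}
$$

*where*

$$
\Delta_t:=(c_{1,t}+\sqrt t\,c_{2,t})\,r_t\ \le\ c_{1,t}\,a_{1,t}+\varrho^{-2}c_{2,t}\,a_{2,t}. \tag{6}
$$

*If several rows apply, (1) holds with the pointwise minimum of their bounds.*

*Proof sketch.* Bound $\mathbf M_t^\top\mathbf v$ for the weight vectors of the grid points and for the coordinate vectors. Then use (3) to move off the grid. See Appendix A.2. ∎

Theorem 3.2 of Teutsch et al., with their table of parameters substituted, asserts (1) for i.i.d. noise and the bound (5) with $\Delta_t$ replaced by

$$
\Delta_t^{\mathrm{orig}}=c_{1,t}\,a_{1,t}+c_{2,t}\,a_{2,t}. \tag{7}
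$$

Their part (b) is the minimum of rows (b1) and (b2). Comparing (6) with (7) gives all four parts of their theorem for $\varrho\ge1$, and all four parts with $a_{2,t}/\varrho^2$ in place of $a_{2,t}$ for every $\varrho>0$.

### 3.1 Non-i.i.d. Noise

The proof uses only that $N_\beta$ is a seminorm satisfying (4), and both $N_\beta$ and $c$ may depend on $t$. Suppose that

$$
\mathbb E e^{\mathbf v^\top\mathbf M_t}\le e^{\mathbf v^\top\mathbf C_t\mathbf v/2}\quad\text{for all }\mathbf v\in\mathbb R^t,
$$

with $\mathbf C_t\succeq0$. The Chernoff bound gives (4) with $N_\beta(\mathbf v)=\sqrt{\beta\,\mathbf v^\top\mathbf C_t\mathbf v}$ and $c(\beta)=\sqrt{\beta\|\mathbf C_t\|_2}$. Conditionally $\sigma_M$-sub-Gaussian noise satisfies this hypothesis with $\mathbf C_t=\sigma_M^2\mathbf I_t$, by successive conditioning. Thus the same proof gives Proposition 3.3 and Corollary 3.4 of Teutsch et al., with the same correction.

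### 3.2 Remarks

The factor $\varrho^{-2}$ is the one that scaling predicts. Replacing $(k,\varrho^2,L,B)$ by $(sk,s\varrho^2,sL,B/\sqrt s)$ leaves $\mu_t$, $\mathbf h_t$, $B\tilde\sigma_t$ and $a_{1,t}$ unchanged, but multiplies $a_{2,t}$ by $s$. The quotient $a_{2,t}/\varrho^2$ is invariant.

For any $\varrho>0$, the printed term (7) remains valid on fine grids. Indeed, $r_t\le2\sqrt t\,a_{1,t}^2$, so $\Delta_t\le c_{1,t}a_{1,t}\le\Delta_t^{\mathrm{orig}}$ whenever

$$
2\sqrt t\,a_{1,t}\,(c_{1,t}+\sqrt t\,c_{2,t})\le c_{1,t}.
$$

For each $t$ this holds for all sufficiently small $\zeta_t$: as $\zeta_t\downarrow0$, the number $a_{1,t}$ tends to zero, $c_{2,t}$ is constant, and $c_{1,t}$ does not decrease.

## 4 Discussion and Related Work

**Comparison with the Original Proof.** Both proofs use a grid and a union bound, as the covering number in the statement suggests. Three components of the original argument are no longer needed.

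1. *Operator theory.* Lemma A.2 of Teutsch et al. uses a feature operator and its adjoint, three resolvent identities and a spectral mapping argument. Their Lemma 3.1 needs a separate matrix computation. Identity (8) below does the work of both.
2. *Concentration along the columns of $(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}$.* We bound the individual $M_i$ instead. The single distance (3) then controls the change in the noise term and the change in the width of the band.
3. *A separate extension from the grid for each class.* Our event is defined by the quantiles of the actual noise law, so it serves all classes at once.

The third point also justifies the minimum in part (b). Intersecting two separately proved bounds of level $1-\delta$ would guarantee only $1-2\delta$. The missing factor arises in the second component, where the original proof bounds the singular values of $(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}$ by $1$. The valid general bound is $\varrho^{-2}$.

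**Earlier Ideas.** The weights $\pi_t$ and the use of a grid come from Srinivas et al. (2010) and Lederer et al. (2019). The formula for the noise-free error behind (2) is Proposition 1 of Vakili et al. (2021); see also Molodchyk et al. (2025). The inequality $2\varrho\|\mathbf v\|_2\le\|g\|_k$ in Appendix A.1 is the classical stability estimate for Tikhonov regularization (Kirsch, 2011, Chapter 2). A noise estimate of the same form as our $\sqrt t\,c_{2,t}$ controls the off-grid error for sub-Gaussian noise in Vakili et al. (2022, Corollary 3.7). Our contribution is the reduction of the whole theorem to one identity and one event, together with the correction.

**Scope.** The inputs must not adapt to the noise. Hu & Simchi-Levi (2026) show that, for adaptive inputs, polylogarithmic multiples of the posterior standard deviation do not give valid bands in general.

## 5 Numerical Counterexample

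Fix $\varrho>0$. Let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^{900}$, and set

$$
k(x,x')=\varrho^2x^\top x',\qquad f=0,\qquad B=0,\qquad p=1,\qquad L=\varrho^2 .
$$

Take $x_i=\mathbf e_i$ for $i\le900$, and arbitrary inputs afterwards. Let the $M_i$ be independent uniform signs. Every row of Table 1 applies, with $\sigma_M=\overline m=\overline\sigma=\nu_M=1$ and $\alpha_M=1/8$. Choose $\zeta_t=1$, $\delta=1/2$, and any admissible weights with $\pi_{900}=2$.

**Proposition 5.1.** *In this example, replace $\Delta_t$ in (5) by $c_{1,t}a_{1,t}+\gamma\,c_{2,t}a_{2,t}$, where $0\le\gamma\le10^{-4}\varrho^{-2}$. For every row of Table 1, the resulting bound is violated with probability one.*

*Proof sketch.* At $t=900$ the error reaches $15$, while the bound is everywhere below $14$. See Appendix A.4. ∎

Taking $\gamma=1$ refutes the printed theorem for $\varrho\le0.01$. The proposition also shows that any valid multiplier of $a_{2,t}$ depending only on $\varrho$ must exceed $10^{-4}\varrho^{-2}$. Parts (a)–(c) fail as well with the usual weights $\pi_t=\pi^2t^2/6$ and $\delta=10^{-3}$ (Appendix A.4).

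We do not locate the exact value of $\varrho$ between $0.01$ and $1$ at which the printed statement becomes true. The example does not show that the bands in the experiments of Teutsch et al. fail.

## 6 Conclusions

The uniform error bounds for all four noise classes follow from one RKHS identity, one union bound and scalar tail inequalities. Their discretization term needs a factor of order $\varrho^{-2}$. To treat a further noise class, it suffices to supply seminorms satisfying (4).

## A Proofs

### A.1 Proof of Lemma 3.1

For $g\in\mathcal H_k$, put

$$
\mathbf g=[g(x_i)]_{i\le t},\qquad \mathbf v=(\mathbf K_t+\varrho^2\mathbf I_t)^{-1}\mathbf g,\qquad u=\sum_{i\le t}v_i\,k(\cdot,x_i).
$$

The reproducing property gives

$$
\langle g,u\rangle=\mathbf v^\top\mathbf g=\mathbf v^\top(\mathbf K_t+\varrho^2\mathbf I_t)\mathbf v=\|u\|_k^2+\varrho^2\|\mathbf v\|_2^2 . \tag{8}
$$

First take $g=k(\cdot,x)$, so that $\mathbf v=\mathbf h_t(x)$. By (8),

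$$
\|g-u\|_k^2=\|g\|_k^2-\mathbf v^\top\mathbf g-\varrho^2\|\mathbf v\|_2^2=\tilde\sigma_t^2(x).
$$

Since $f(x)-\mu_t(x)=\langle f,g-u\rangle-\mathbf M_t^\top\mathbf v$, Cauchy–Schwarz gives (2).

Next take $g=k(\cdot,x)-k(\cdot,z)$, so that $\mathbf v=\mathbf h_t(x)-\mathbf h_t(z)$. Assumption 2.2 gives $|g|\le L\zeta_t^p$ on $\mathcal X$. By (8),

$$
4\varrho^2\|\mathbf v\|_2^2=\|g\|_k^2-\|g-2u\|_k^2\le\|g\|_k^2=g(x)-g(z)\le2L\zeta_t^p,
$$

so $\|\mathbf v\|_2\le a_{1,t}$. Also, $\mathbf K_t\succeq0$ gives $\varrho^2\|\mathbf v\|_2\le\|\mathbf g\|_2\le\sqrt t\,L\zeta_t^p=a_{2,t}/\sqrt t$. This proves (3). ∎

### A.2 Proof of Theorem 3.2

For $\mathbf v\in\mathbb R^t$, let $q_\beta(\mathbf v)$ be the least $s\ge0$ with $\mathbb P[|\mathbf M_t^\top\mathbf v|>s]\le2e^{-\beta/2}$. It exists because distribution functions are right-continuous. For each $t$, fix a $\zeta_t$-cover $\mathcal X_t\subset\mathcal X$ with $Z_t$ points. Let $E$ be the event that, for all $t$,

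$$
|\mathbf M_t^\top\mathbf h_t(z)|\le q_{\beta_{1,t}}(\mathbf h_t(z))\quad(z\in\mathcal X_t),
\qquad
|M_i|\le q_{\beta_{2,t}}(\mathbf e_i)\quad(i\le t).
$$

All the test vectors are deterministic, so

$$
\mathbb P[E^c]\le\sum_t\big(2Z_te^{-\beta_{1,t}/2}+2te^{-\beta_{2,t}/2}\big)=\sum_t\frac{\delta}{\pi_t}=\delta .
$$

Now suppose $E$ occurs, and take any applicable row and any $t$. By (4), $q_\beta\le N_\beta$. Hence $|M_i|\le c_{2,t}$ for $i\le t$, and $\|\mathbf M_t\|_2\le\sqrt t\,c_{2,t}$.

Given $x\in\mathcal X$, choose $z\in\mathcal X_t$ within distance $\zeta_t$ and put $\mathbf d=\mathbf h_t(x)-\mathbf h_t(z)$. With $N=N_{\beta_{1,t}}$,

$$
\begin{aligned}
|\mathbf M_t^\top\mathbf h_t(x)|
&\le N(\mathbf h_t(z))+\|\mathbf M_t\|_2\|\mathbf d\|_2\\
&\le N(\mathbf h_t(x))+N(\mathbf d)+\sqrt t\,c_{2,t}\|\mathbf d\|_2\\
&\le N(\mathbf h_t(x))+(c_{1,t}+\sqrt t\,c_{2,t})\,r_t ,
\end{aligned}
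$$

where the last step uses (4) and (3). Together with (2), this proves the bound (5) on $E$. The event $E$ does not depend on the row, so the minimum over rows is valid too. Finally, (6) follows from $r_t\le a_{1,t}$ and $\sqrt t\,r_t\le a_{2,t}/\varrho^2$. ∎

### A.3 Proof of the Tail Bounds (4)

Put $S=\sum_iv_iM_i$ and $s=N_\beta(\mathbf v)$. If $s=0$, then $\mathbf v=0$ or the noise vanishes almost surely, and the claim is trivial. Let $s>0$.

**Rows (a), (b1), (c).** The Chernoff bound (Wainwright, 2019, Proposition 2.9) states that $S\in\mathcal{SE}(\nu^2,\alpha)$ implies

$$
\mathbb P[|S|\ge s]\le2\exp\big(-\tfrac12\min\{s^2/\nu^2,\ s/\alpha\}\big).
$$

In row (c), multiplying moment generating functions gives $S\in\mathcal{SE}(\nu_M^2\|\mathbf v\|_2^2,\ \alpha_M\|\mathbf v\|_\infty)$. The minimum is then at least $\beta$. Row (a) is the case $\alpha_M=0$. Row (b1) follows from row (a), since a centered variable bounded by $\overline m$ lies in $\mathcal{SG}(\overline m^2)$ (Hoeffding, 1963).

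**Row (b2).** Bernstein's inequality (Vershynin, 2018, Theorem 2.8.4) applies to independent centered summands bounded by $b$ in absolute value, with total variance at most $V$. It states that

$$
\mathbb P[|S|\ge s]\le2\exp\Big(-\frac{s^2}{2(V+bs/3)}\Big).
$$

Take $V=\overline\sigma^2\|\mathbf v\|_2^2$ and $b=\overline m\|\mathbf v\|_\infty$. Then $s=\sqrt{\beta V}+\beta b/3$, so $s^2=s\sqrt{\beta V}+\beta bs/3\ge\beta(V+bs/3)$.

**Row (d).** Chebyshev's inequality gives $\mathbb P[|S|\ge s]\le\sigma_M^2\|\mathbf v\|_2^2/s^2=2e^{-\beta/2}$. ∎

### A.4 Proof of Proposition 5.1

Let $t=900$. Then $\mathbf K_t=\varrho^2\mathbf I_t$ and $\mathbf h_t(x)=x/2$. For every realization of the signs, the point $x=\mathbf M_t/30$ lies in $\mathcal X$, and

$$
|f(x)-\mu_t(x)|=\|\mathbf M_t\|_2^2/60=15 .
$$

The origin covers $\mathcal X$ at distance $1$, so $Z_t=1$. Moreover, $a_{1,t}=1/\sqrt2$ and $\gamma a_{2,t}=900\gamma\varrho^2\le0.09$. By (4), the claimed bound is everywhere at most

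$$
\big(\tfrac12+\tfrac1{\sqrt2}\big)c_{1,t}+0.09\,c_{2,t}\le1.21\,c_{1,t}+0.09\,c_{2,t}. \tag{9}
$$

Here $\beta_{1,t}=2\ln16<6$ and $\beta_{2,t}=2\ln14400<20$. In rows (a)–(c) we have $c(\beta)\le\sqrt\beta+\beta/3$. In row (d) we have $c_{1,t}=\sqrt8$ and $c_{2,t}=\sqrt{7200}$. Thus $c_{1,t}<5$ and $c_{2,t}<85$ in every row, and (9) is less than $13.7<15$. This proves the proposition.

With $\pi_t=\pi^2t^2/6$ and $\delta=10^{-3}$ instead, we have $\beta_{1,t}\le\beta_{2,t}<64$. Rows (a), (b1) and (c) then have $c_{1,t},c_{2,t}\le8$, so (9) is at most $10.4<15$. ∎
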